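\documentclass[11pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.7cm,bottom=3cm]{geometry}
\usepackage{enumerate}
\usepackage{cite}

\newtheoremstyle{custom}{3pt}{3pt}{}{}{\bfseries}{:}{.5em}{}
\theoremstyle{custom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\KK{\mathcal{K}}
\def\eps{\varepsilon}
\def\tell{\tilde\ell}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rint}{int}
\DeclareMathOperator{\rcl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Smallest test sets for multiobjective strict dissipativity}
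\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several stage costs are merged into a weighted sum in economic model predictive control, one would like strict dissipativity to hold for every choice of the weights. We ask for which weights this has to be verified. Strictness is understood in state and input, or in the state alone if the equilibrium input is a continuous function of the equilibrium state. Consider a $C^1$ system with $m$ inputs whose equilibria are regular and whose equilibrium set contains no topological $m$-sphere. We show that it suffices to verify the weighted sums of at most $m+1$ costs, regardless of the state dimension and the number of costs, and without convexity or continuity of the costs. On a polytope of weights it suffices to verify the faces of dimension at most $m$, which gives an edge theorem for single-input systems. Storage functions for the remaining weights are convex combinations of those for the tested weights. If some equilibrium lies in the interior of the constraint set, then a test that is valid for all costs cannot omit a single point of these faces. If the equilibria are regular but their set contains an $m$-sphere, then the sharp number of costs is $m+2$.
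\end{abstract}

\section{Introduction}

Economic model predictive control (MPC) computes a feedback by repeatedly minimising a cost which need not penalise the distance to a setpoint. The standard hypothesis under which the closed loop is nevertheless stable and nearly optimal is strict dissipativity, see \cite{AAR12,FGM18}. If there are several competing stage costs $\ell_1,\ldots,\ell_p$, this theory can be applied to the weighted sum
\begin{equation}\label{eq:sum}
\ell_\mu=\sum_{i=1}^p\mu_i\ell_i,\qquad
\mu\in\Delta:=\Big\{\mu\in[0,1]^p\;\Big|\;\sum_{i=1}^p\mu_i=1\Big\}.
\end{equation}
Since the weights are usually tuned afterwards, strict dissipativity is needed on all of $\Delta$, or at least on a polytope $P\subseteq\Delta$ of relevant weights.

Gr\"une, Kr\"ugel and M\"uller \cite{GKM22} showed that strict dissipativity for the individual costs does not imply strict dissipativity for their weighted sums. They proved that continuity of the optimal equilibrium in $\mu$ is necessary. They also gave sufficient conditions for linear dynamics, for costs with a common optimal equilibrium and, building on \cite{MAA15}, for small changes of $\mu$. Their condition for general nonlinear problems is stated for two costs, and its extension to $p$ costs has to be checked on the whole $(p-1)$-dimensional simplex. The approach in \cite{EGKS23} needs strict dissipativity for only one cost, but it uses terminal conditions and does not concern weighted sums.

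This leaves open how the case of many costs is related to the case of few. If any two of the costs can be combined with arbitrary weights, can all of them be combined? More generally, \emph{which weights must be tested in order to conclude strict dissipativity for all weights?}

The answer turns out to depend on the number $m$ of inputs. We consider strict dissipativity in state and input, or in the state alone if the equilibrium input is a continuous function of the equilibrium state. For $C^1$ dynamics whose equilibria are regular, which holds for instance if the linearisations are stabilisable, Theorem \ref{thm:main} gives the following alternative.
\begin{itemize}
\item If the equilibrium set contains no topological $m$-sphere, it suffices to test the faces of $P$ of dimension at most $m$. For $P=\Delta$ these are the weighted sums of at most $m+1$ costs. If some equilibrium is interior to the constraints, then every test that is valid for all costs must include all points of these faces.
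\item If the equilibrium set contains a topological $m$-sphere and $\dim P>m$, these faces do not suffice, but those of dimension at most $m+1$ do.
\end{itemize}
In particular, for such a system with one input and no closed curve of equilibria, the problem for any number of costs reduces to the problem for two costs. Sufficiency rests on the fact that every weight is a convex combination of tested weights \emph{with the same optimal equilibrium}. We prove this by a topological argument, which also applies to nonsmooth systems and yields information on where strict dissipativity can fail.

We are not aware of an earlier reduction of this kind for dissipativity of nonlinear systems, but there are relatives in other areas. The single-input statement has the form of the edge theorem for polytopes of polynomials \cite{BHH88}. For convex or quasiconvex multiobjective problems, Helly's theorem reduces questions on efficient points to subproblems with few criteria \cite{Ward89,EN02}. For functions of one variable, conditions on pairs govern whether the single crossing property or quasiconcavity is preserved by weighted sums \cite{QS12,CS17}. Without convexity, the optimal vector of costs is unique for almost every weight \cite{KS26}, whereas we need a statement for every weight. Finally, our decomposition of the weights is related to the developability of functions with a low-dimensional gradient range \cite{HN59,Kor07,Kor09}, the function here being the optimal equilibrium cost. Those results assume differentiability throughout the domain. The corresponding property here, uniqueness of the optimal equilibrium for the untested weights, is part of what must be proved.

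We proceed as follows. Section \ref{sec:setting} fixes the setting and collects facts on optimal equilibria and on maps into spheres. Section \ref{sec:general} proves the reduction to faces for general dynamics and locates the weights at which strict dissipativity fails. Section \ref{sec:regular} treats systems with regular equilibria and shows that the reduction is optimal. Section \ref{sec:con} contains concluding comments.

\section*{Notation}

We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $e_i$ for the unit vectors in $\R^p$, and $S^k$ for the unit sphere in $\R^{k+1}$. A topological $k$-sphere is a set homeomorphic to $S^k$. Interior, closure, convex hull and covering dimension are denoted by $\rint$, $\rcl$, $\conv$ and $\dim$. Polytopes are non-empty, compact and convex. For a polytope $P$, the set $P^{(d)}$ is the union of its faces of dimension at most $d$, where $P$ counts as a face of itself. Thus $\Delta^{(d)}$ consists of the weights with at most $d+1$ non-zero entries. The class $\KK_\infty$ consists of the continuous, strictly increasing, unbounded functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$.

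\section{Setting and preliminaries}\label{sec:setting}

Let $n,m\ge1$, let $f:\R^n\times\R^m\to\R^n$ be continuous, and consider the system
\begin{equation}\label{eq:system}
x^+=f(x,u),\qquad (x,u)\in\Y\subseteq\R^n\times\R^m.
\end{equation}
We write $z=(x,u)$, denote the projection of $\Y$ to $\R^n$ by $\X$, and assume that the set of admissible equilibria
\[
E:=\{(x,u)\in\Y\mid f(x,u)=x\}
\]
is non-empty. Unless stated otherwise, the costs $\ell_1,\ldots,\ell_p:\Y\to\R$ are arbitrary functions. Throughout, $P\subseteq\Delta$ is a polytope.

\begin{definition}\label{def:diss}
System \eqref{eq:system} is \emph{dissipative} for a cost $\ell$ at $z^e=(x^e,u^e)\in E$ if there is a storage function $\lambda:\X\to\R$, bounded from below and bounded on bounded sets, such that the rotated cost
\[
\tell(x,u):=\ell(x,u)-\ell(z^e)+\lambda(x)-\lambda(f(x,u))
\]
is non-negative for all $(x,u)\in\Y$ with $f(x,u)\in\X$. It is \emph{strictly dissipative} if on this set $\tell(z)\ge\alpha(\norm{x-x^e})$ for some $\alpha\in\KK_\infty$, and \emph{strictly $(x,u)$-dissipative} if $\tell(z)\ge\alpha(\norm{z-z^e})$.
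\end{definition}

The two strict notions are those of \cite[Definition 2.1]{GKM22}. We treat them together by letting $D\subseteq\Delta$ have either of the following meanings.
\begin{enumerate}[(I)]
\item $D$ is the set of $\mu$ such that the system is strictly $(x,u)$-dissipative for $\ell_\mu$.
\item $D$ is the set of $\mu$ such that the system is strictly dissipative for $\ell_\mu$. In this case we assume that $E$ is the graph of a continuous function $x\mapsto u$ defined on a subset of $\R^n$.
\end{enumerate}
All statements about $D$ hold in both cases. For compact $\Y$, the assumption in (II) only says that no state is an equilibrium for two admissible inputs. Example \ref{ex:nonunique} shows that it cannot be dropped.

\begin{definition}
A set $T\subseteq P$ is a \emph{test set} for $P$ if, for all continuous costs $\ell_1,\ldots,\ell_p$, the inclusion $T\subseteq D$ implies $P\subseteq D$.
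\end{definition}

We call a weight $\mu$ \emph{well-posed} if the optimal equilibrium problem is well-posed in the sense of Tykhonov. This means that $\ell_\mu$ has a minimiser $z_\mu$ on $E$ and that every minimising sequence in $E$ converges to $z_\mu$. In this case we write $s_\mu:=\ell_\mu-\ell_\mu(z_\mu)$ for the supply rate.

Every $\mu\in D$ is well-posed, and $z_\mu$ is the equilibrium $z^e$ from Definition \ref{def:diss}. Indeed, the storage terms cancel on $E$, so along a minimising sequence we obtain $z\to z^e$ in case (I). In case (II) we obtain $x\to x^e$, which implies $u\to u^e$.

The next two propositions are versions of Theorems 4.6 and 4.1 in \cite{GKM22}, respectively. The second one dispenses with the compactness and continuity used there.

\begin{proposition}\label{prop:average}
Let $\nu_1,\ldots,\nu_J$ be well-posed weights with the same optimal equilibrium $z^e$, and let $\mu=\sum_jt_j\nu_j$ with $t_j>0$ and $\sum_jt_j=1$. Then $\mu$ is well-posed, $z_\mu=z^e$ and $s_\mu=\sum_jt_js_{\nu_j}$. If all $\nu_j$ lie in $D$, with functions $\lambda_{\nu_j}$ and $\alpha_{\nu_j}$ in Definition \ref{def:diss}, then $\mu\in D$ with
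\begin{equation}\label{eq:storage}
\lambda_\mu=\sum_{j=1}^Jt_j\lambda_{\nu_j},\qquad \alpha_\mu=\sum_{j=1}^Jt_j\alpha_{\nu_j}.
\end{equation}
\end{proposition}

\begin{proof}
We have $\ell_\mu-\ell_\mu(z^e)=\sum_jt_js_{\nu_j}$, and on $E$ this is at least $t_1s_{\nu_1}\ge0$. Hence $z^e$ minimises $\ell_\mu$ on $E$, and every minimising sequence for $\mu$ is one for $\nu_1$. The last assertion follows by summing the dissipation inequalities with the factors $t_j$.
\end{proof}

\begin{proposition}\label{prop:cont}
Assume that $\ell_\nu$ is bounded from below on $E$ for every vertex $\nu$ of $P$. Then $\mu\mapsto z_\mu$ is continuous on the set of well-posed weights in $P$.
\end{proposition}

\begin{proof}
There is $c\in\R$ with $\ell_\nu\ge c$ on $E$ for all $\nu\in P$. Let $\mu$ and $\mu^j\ne\mu$ be well-posed weights in $P$ with $\mu^j\to\mu$. Describe $P$ by finitely many affine inequalities. Choose $\rho>0$ such that those which are strict at $\mu$ hold on the closed ball of radius $\rho$ around $\mu$. With $t_j:=\norm{\mu^j-\mu}/\rho$, the point $\nu^j:=\mu+(\mu^j-\mu)/t_j$ lies in this ball. It also satisfies the inequalities which are active at $\mu$, so $\nu^j\in P$. Since $\mu^j=(1-t_j)\mu+t_j\nu^j$, we obtain
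\[
(1-t_j)\,\ell_\mu(z_{\mu^j})+t_jc\;\le\;\ell_{\mu^j}(z_{\mu^j})\;\le\;\ell_{\mu^j}(z_\mu)\;\longrightarrow\;\ell_\mu(z_\mu).
\]
As $t_j\to0$, the sequence $z_{\mu^j}$ is minimising for $\ell_\mu$ and thus converges to $z_\mu$.
\end{proof}

The system will enter our sufficient conditions only through the following property of its equilibria.

\begin{definition}
A space $X$ \emph{dominates} $S^k$ if there are continuous maps $g:S^k\to X$ and $w:X\to S^k$ such that $w\circ g$ is homotopic to the identity. For an integer $d\ge1$, we call $G\subseteq\R^{n+m}$ \emph{$d$-thin} if no compact subset of $G$ dominates a sphere $S^k$ with $k\ge d$.
\end{definition}

Subsets of $d$-thin sets are $d$-thin. Besides basic homology theory of manifolds \cite[Section 3.3]{Hat02}, we use the following known results.
\begin{enumerate}[(T1)]
\item If $M$ is a separable metric space with $\dim M\le k$, then every continuous map from a closed subset of $M$ to $S^k$ extends continuously to $M$. Moreover, $\dim(M\times[0,1])\le\dim M+1$. See \cite[Theorems VI 4 and III 4]{HW41}.
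\item If $U\subset\R^{k+1}$ is a bounded open set containing $0$, then the radial projection $\nu\mapsto\nu/\norm{\nu}$ from $\partial U$ to $S^k$ is not null-homotopic. This is due to Borsuk, see \cite[Chapter XVII]{Dug66}.
\item A closed simply connected manifold of dimension $d\ge2$ with the integral homology of $S^d$ is homeomorphic to $S^d$. For $d\ge3$ this is the solution of the topological Poincar\'e conjecture, see \cite{New66,Fre82} and, for Perelman's theorem, \cite{MT07}.
\end{enumerate}

\begin{proposition}\label{prop:thin}
Let $d\ge1$. A set $G\subseteq\R^{n+m}$ is $d$-thin in each of the following cases.
\begin{enumerate}[(a)]
\item $G$ is homeomorphic to a subset of $\R^d$.
\item $\dim G\le d-1$.
\item $G$ lies in a $d$-dimensional $C^1$ submanifold $M$ and contains no topological $d$-sphere.
\end{enumerate}
In cases (a) and (b), every continuous map from a compact subset of $G$ to $S^k$, $k\ge d$, is null-homotopic.
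\end{proposition}

\begin{proof}
Let $X\subseteq G$ be compact, let $k\ge d$ and let $w:X\to S^k$ be continuous. In case (a) we regard $X$ as a subset of $\R^d$. By (T1), $w$ extends to the contractible space $\R^d$, so it is null-homotopic. In case (b) we have $\dim(X\times[0,1])\le k$. By (T1), the map which equals $w$ on $X\times\{0\}$ and is constant on $X\times\{1\}$ extends to a null-homotopy. Since the identity of $S^k$ is not null-homotopic, $G$ is $d$-thin in both cases.

In case (c), suppose that $X$ dominates $S^k$ by means of $g$ and $w$. By (b), the set $G$ is $(d+1)$-thin, so $k=d$. Let $M_0$ be the connected component of $M$ containing $g(S^d)$. By (T1), the restriction of $w$ to $g(S^d)$ extends to a map $\bar w:M_0\to S^d$, and $\bar w_*g_*$ is the identity on $H_d(S^d;\Z)\cong\Z$. In particular $H_d(M_0;\Z)\ne0$. Hence $M_0$ is compact and orientable, $H_d(M_0;\Z)\cong\Z$, and $g:S^d\to M_0$ has degree $\pm1$. It follows that $g$ is onto, so $M_0\subseteq G$.

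If $d=1$, then $M_0$ is a circle. If $d\ge2$, we use that a map of degree $\pm1$ induces surjections on the fundamental group and on all homology groups. Thus $M_0$ is a simply connected homology sphere, and (T3) applies. In both cases $G$ contains a topological $d$-sphere, a contradiction.
\end{proof}

\section{Results for general dynamics}\label{sec:general}

In this section neither the dynamics nor the costs need to be differentiable.

\subsection{A decomposition of the weights}

In view of Proposition \ref{prop:average}, we would like to write a given weight as a convex combination of weights from one level set of $\nu\mapsto z_\nu$. The following proposition describes the obstruction. Its proof is the partition of unity argument familiar from \cite{Bro68}.

\begin{proposition}\label{prop:sep}
Let $K\subset\R^{k+1}\setminus\{0\}$ be non-empty and compact, let $\zeta:K\to\R^{n+m}$ be continuous and let $X=\zeta(K)$. Assume that $0\notin\conv\zeta^{-1}(z)$ for all $z\in X$. Then there is a continuous map $w:X\to S^k$ such that $w\circ\zeta$ is homotopic to the radial projection $\pi:K\to S^k$.
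\end{proposition}

\begin{proof}
For $z\in X$ the set $\conv\zeta^{-1}(z)$ is compact. Hence there is $b_z\in\R^{k+1}$ with $\langle b_z,\nu\rangle>0$ for all $\nu\in\zeta^{-1}(z)$. The set
\[
O_z:=X\setminus\zeta\big(\{\nu\in K\mid\langle b_z,\nu\rangle\le0\}\big)
\]
is open in $X$ and contains $z$. Choose a finite subcover $O_{z_1},\ldots,O_{z_q}$ and a subordinate partition of unity $\theta_1,\ldots,\theta_q$, and set $b:=\sum_j\theta_jb_{z_j}$. If $\theta_j(\zeta(\nu))>0$, then $\langle b_{z_j},\nu\rangle>0$. Therefore
\[
\langle b(\zeta(\nu)),\nu\rangle>0\qquad\text{for all }\nu\in K,
\]
and $w:=b/\norm{b}$ is well defined. For $t\in[0,1]$, the vector $(1-t)w(\zeta(\nu))+t\pi(\nu)$ has a positive inner product with $\nu$. Normalising it gives the homotopy.
\end{proof}

\begin{theorem}\label{thm:decomp}
Let $d\ge1$. Assume that all weights in $P^{(d)}$ are well-posed and that the set $E_0:=\{z_\nu\mid\nu\in P^{(d)}\}$ is $d$-thin. Then every $\mu\in P$ is well-posed and can be written as
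\begin{equation}\label{eq:decomp}
\mu=\sum_{j=1}^Jt_j\nu_j\quad\text{with}\quad t_j>0,\quad\sum_{j=1}^Jt_j=1,\quad\nu_j\in P^{(d)},\quad z_{\nu_j}=z_\mu.
\end{equation}
\end{theorem}

\begin{proof}
We prove the assertion for the weights in a face $F$ of $P$ by induction on $\dim F$. For $\dim F\le d$ there is nothing to show. Let $\dim F=k+1$ with $k\ge d$, and assume the assertion on the relative boundary $K$ of $F$. Then $\zeta(\nu):=z_\nu$ is defined on $K$ and takes values in $E_0$. The vertices of $P$ are well-posed, so $\zeta$ is continuous by Proposition \ref{prop:cont}.

Let $\mu\in F\setminus K$, and identify the affine hull of $F$ with $\R^{k+1}$ such that $\mu$ becomes the origin. Since $F$ is convex, the radial projection $\pi:K\to S^k$ is a homeomorphism. Suppose that $\mu$ lies in the convex hull of no level set of $\zeta$. Take $w$ from Proposition \ref{prop:sep} and set $g:=\zeta\circ\pi^{-1}$. Then $w\circ g$ is homotopic to the identity, so the compact set $\zeta(K)\subseteq E_0$ dominates $S^k$. This contradicts the assumption on $E_0$.

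Hence $\mu$ is a convex combination of weights in $K$ with a common optimal equilibrium $z^e$. By Proposition \ref{prop:average}, $\mu$ is well-posed with $z_\mu=z^e$. Inserting the decompositions of these weights from the induction hypothesis yields \eqref{eq:decomp}.
\end{proof}

\subsection{A sufficient condition for all weights}

We can now pass from the faces to the whole polytope.

\begin{theorem}\label{thm:face}
Let $d\ge1$ and $P^{(d)}\subseteq D$. Assume that $E$, or merely $\{z_\nu\mid\nu\in P^{(d)}\}$, is $d$-thin. Then $P\subseteq D$, and for each $\mu\in P$ a storage function and a $\KK_\infty$-function are given by \eqref{eq:storage} with $t_j$ and $\nu_j$ from \eqref{eq:decomp}.
\end{theorem}

\begin{proof}
The weights in $D$ are well-posed, so Theorem \ref{thm:decomp} applies. The claim then follows from Proposition \ref{prop:average}.
\end{proof}

By Proposition \ref{prop:thin}, the choice $d=\dim E+1$ is possible for every system, and $d=n$ is possible for every system in case (II). If the equilibria can be parametrised homeomorphically by a subset of $\R$, then the edges of $P$ suffice.

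\begin{remark}\label{rem:storage}
Formula \eqref{eq:storage} transfers to $P$ every property of the functions $\lambda_\nu$, $\tell_\nu$ and $\alpha_\nu$ on $P^{(d)}$ which is preserved by convex combinations. Examples are linear storage functions, polynomial storage functions of a given degree, convex rotated costs, a common bound on $|\lambda_\nu|$, and a common function $\alpha$.

In \cite[Theorem 4.13]{GKM22}, the storage function for $\nu$ is sought in the form $\sum_i\nu_i\lambda_i$ plus a linear correction, where $\lambda_i$ belongs to $\ell_i$. This form is also preserved by \eqref{eq:storage}. Under the assumptions of Theorem \ref{thm:face}, it therefore succeeds on $P$ as soon as it succeeds on $P^{(d)}$.
\end{remark}

Some uniqueness of the optimal equilibrium is essential for Theorem \ref{thm:face}, as the following example shows.

\begin{example}\label{ex:nonunique}
For $p\ge2$ let $f(x,u)=-x$ and $\Y=[-1,1]\times[1,p]$. The set $E=\{0\}\times[1,p]$ is $1$-thin, but it violates the assumption in (II). Consider the costs
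\[
\ell_i(x,u)=(1-x^2)\max\{0,1-|u-i|\}+\frac{x^2}{2p},\qquad i=1,\ldots,p.
\]
If $\mu_i=0$ for some $i$, then $\ell_\mu(0,i)=0$ and $\ell_\mu\ge x^2/(2p)$. Thus the system is strictly dissipative, with $\lambda\equiv0$, for every weighted sum of at most $p-1$ costs. For $\mu=(1/p,\ldots,1/p)$, however, every equilibrium has cost $1/p$, while an orbit alternating between $x=1$ and $x=-1$ has cost $1/(2p)$ per step. Summing the rotated cost along this orbit shows that the system is not even dissipative for $\ell_\mu$.

Hence no bound independent of $p$ exists for non-strict dissipativity, or for strict dissipativity in $x$ alone with non-unique equilibrium inputs.
\end{example}

\subsection{The weights for which strict dissipativity fails}

The same arguments give information when the test on $P^{(d)}$ fails. We first show that failure cannot be confined to a region which is separated from $P^{(d)}$. This is reminiscent of the propagation of singularities of semiconcave functions \cite{AC99}, although it also covers weights at which the optimal equilibrium cost is smooth.

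\begin{theorem}\label{thm:islands}
Let $d\ge1$. Assume that $E$ satisfies (a) or (b) of Proposition \ref{prop:thin} and that all $\ell_i$ are bounded from below on $E$. Then every connected component of $B:=\rcl(P\setminus D)$ intersects $P^{(d)}$.
\end{theorem}

\begin{proof}
Suppose that some component does not. In a compact metric space, each component is the intersection of the open and closed sets containing it. By compactness of $B\cap P^{(d)}$, there is thus a non-empty set $B_0$ which is open and closed in $B$ and disjoint from $P^{(d)}$. Choose
\[
0<\eps<\dist\big(B_0,(B\setminus B_0)\cup P^{(d)}\big)\quad\text{and set}\quad W:=\{\mu\in P\mid\dist(\mu,B_0)\le\eps\}.
\]
The points of $W$ at distance exactly $\eps$ from $B_0$ are not in $B$ and thus lie in $D$.

We show $W\cap F\subseteq D$ for all faces $F$ by induction on $\dim F$. For $\dim F\le d$ the intersection is empty. Let $\dim F=k+1>d$, and let $U$ be the set of points in the relative interior of $F$ whose distance from $B_0$ is less than $\eps$. This is a bounded open subset of the affine hull of $F$. By the induction hypothesis and the preceding observation, $(W\cap F)\setminus U\subseteq D$. In particular $\partial U\subseteq D$, and $\zeta(\nu):=z_\nu$ is continuous on $\partial U$ by Proposition \ref{prop:cont}.

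Let $\mu\in U$ and take it as the origin. If $\mu$ were in the convex hull of no level set of $\zeta$, then by Proposition \ref{prop:sep} the radial projection $\partial U\to S^k$ would be homotopic to a map $w\circ\zeta$. Here $w$ is null-homotopic by Proposition \ref{prop:thin}, contradicting (T2). Hence $\mu\in D$ by Proposition \ref{prop:average}.

This proves $W\subseteq D$. But $W$ is a neighbourhood in $P$ of $B_0\subseteq\rcl(P\setminus D)$, a contradiction.
\end{proof}

For a well-posed weight, the failure can be quantified by the gain of periodic over steady-state operation,
\[
\gamma(\mu):=\sup\Big(-\frac1N\sum_{k=0}^{N-1}s_\mu(x(k),u(k))\Big)\in[0,\infty],
\]
where the supremum runs over all $N\ge1$ and all admissible $N$-periodic orbits. This gain obeys a maximum principle.

\begin{theorem}\label{thm:gain}
Under the assumptions of Theorem \ref{thm:decomp}, for each $\mu\in P$ there is $\nu\in P^{(d)}$ with $z_\nu=z_\mu$ and $\gamma(\nu)\ge\gamma(\mu)$. In particular, $\sup_P\gamma=\sup_{P^{(d)}}\gamma$.
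\end{theorem}

\begin{proof}
By \eqref{eq:decomp} and Proposition \ref{prop:average} we have $s_\mu=\sum_jt_js_{\nu_j}$. Averaging along periodic orbits and taking the supremum gives $\gamma(\mu)\le\sum_jt_j\gamma(\nu_j)\le\max_j\gamma(\nu_j)$.
\end{proof}

\section{Results for regular equilibria}\label{sec:regular}

From now on $f$ is of class $C^1$. As in \cite{GKM22}, a solution $z$ of $x=f(x,u)$ is called \emph{regular} if the matrix
\[
\Big[\,I-\frac{\partial f}{\partial x}(z),\;-\frac{\partial f}{\partial u}(z)\,\Big]
\]
has rank $n$. By the Hautus criterion, this holds whenever the linearisation at $z$ is stabilisable. By the implicit function theorem, the regular solutions form an $m$-dimensional $C^1$ submanifold of $\R^{n+m}$.

\subsection{A necessary condition for test sets}

To construct costs with a prescribed set $D$, we use the following observation.

\begin{proposition}\label{prop:global}
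Assume that $\ell_\mu$ is defined and continuous on $\R^{n+m}$, that $\ell_\mu(z)\to\infty$ as $\norm{z}\to\infty$, and that all its global minimisers lie in $E$. Then $\mu\in D$ if and only if the global minimiser is unique.
\end{proposition}

\begin{proof}
If there are two minimisers, then $\mu$ is not well-posed. If $z^e$ is the only one, then $\ell_\mu-\ell_\mu(z^e)$ is continuous, positive definite with respect to $z^e$ and radially unbounded. Such a function is bounded from below by $\alpha(\norm{z-z^e})$ for some $\alpha\in\KK_\infty$, see \cite[Lemma 4.3]{Kha02}. Hence $\mu\in D$ with $\lambda\equiv0$.
\end{proof}

The next theorem shows that strict dissipativity can fail exactly on any given closed subset of $P^{(m)}$.

\begin{theorem}\label{thm:realise}
Let $f$ be of class $C^\kappa$, $1\le\kappa\le\infty$, and assume that there is a regular equilibrium in $\rint\Y$. Then for every closed set $Z\subseteq P^{(m)}$ there are costs $\ell_1,\ldots,\ell_p$ of class $C^\kappa$ with $P\setminus D=Z$. In particular, every test set for $P$ contains $P^{(m)}$.
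\end{theorem}

\begin{proof}
We place one optimal equilibrium for each weight in a small patch of $E$. For each face we add a competing patch, which ties with the first one only for the weights in $Z$.

Let $F_1,\ldots,F_q$ be the non-empty faces of $P$ of dimension at most $m$. A generic linear map $A:\R^p\to\R^m$ is injective on each of them. Fix such a map and set $a_i:=Ae_i$. For $j=1,\ldots,q$ choose a linear function $\phi_j:\R^p\to\R$ which is non-negative on $P$ and whose zero set in $P$ is $F_j$. This is possible because affine functions on $\Delta$ are restrictions of linear ones. Choose also a $C^\infty$ function $\psi_j:\R^m\to[0,\infty)$ whose zero set is the closed set $A(Z\cap F_j)$. Set $\phi_0:=0$ and $\psi_0:=0$.

By the implicit function theorem, there are an open set $O\subseteq\Y$ and a coordinate projection $\R^{n+m}\to\R^m$ which maps $E\cap O$ homeomorphically onto a non-empty open set. Take disjoint open balls $O_0,\ldots,O_q\subseteq O$ with centres in $E$. By translating and rescaling the projection, we obtain affine maps $y_j$ which map $E\cap O_j$ homeomorphically onto open sets containing $A(P)$. Let $\chi_j:\R^{n+m}\to[0,1]$ be a $C^\infty$ function with support in $O_j$ which equals $1$ on the compact set $\{z\in E\cap O_j\mid y_j(z)\in A(P)\}$.

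With $\chi:=1-\sum_j\chi_j\ge0$ and $c:=1+\max_i\norm{a_i}^2$, define
\[
\ell_i(z):=\sum_{j=0}^q\chi_j(z)\Big(\norm{y_j(z)-a_i}^2+\norm{x-f(z)}^2+\phi_j(e_i)+\psi_j(y_j(z))\Big)+\chi(z)\big(c+\norm{z}^2\big).
\]
For $\mu\in P$ let $v(\mu):=\sum_i\mu_i\norm{a_i}^2-\norm{A\mu}^2<c$. Since $\sum_i\mu_i\norm{y-a_i}^2=\norm{y-A\mu}^2+v(\mu)$, we obtain
\begin{align*}
\ell_\mu(z)-v(\mu)&=\sum_{j=0}^q\chi_j(z)\Big(\norm{y_j(z)-A\mu}^2+\norm{x-f(z)}^2+\phi_j(\mu)+\psi_j(y_j(z))\Big)\\
&\quad+\chi(z)\big(c-v(\mu)+\norm{z}^2\big).
\end{align*}
This function is non-negative and radially unbounded. It vanishes at $z$ if and only if, for some $j$,
\[
z\in E\cap O_j,\qquad y_j(z)=A\mu,\qquad\phi_j(\mu)=0,\qquad\psi_j(A\mu)=0.
\]
For the ``if'' part, note that the first two conditions imply $\chi_j(z)=1$.

For $j=0$ these conditions have exactly one solution $z$. For $j\ge1$ they have a solution if and only if $\mu\in F_j$ and $A\mu\in A(Z\cap F_j)$. By injectivity of $A$ on $F_j$, this means $\mu\in Z\cap F_j$. Thus all global minimisers of $\ell_\mu$ lie in $E$, and the minimiser is unique if and only if $\mu\notin Z$. Proposition \ref{prop:global} gives $P\setminus D=Z$. The last assertion follows by letting $Z$ be a single point.
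\end{proof}

In this construction strict dissipativity fails because two equilibria tie. The next example shows that sums of $m+1$ costs must be tested even if the dynamics are linear and the optimal equilibrium is unique and depends linearly on $\mu$.

\begin{example}\label{ex:periodic}
Let $n=m$, $f(x,u)=x+u$ and $\Y=\{(x,u)\mid\norm{x}\le2,\ \norm{u}\le1\}$. Let the unit vectors $a_1,\ldots,a_{m+1}\in\R^m$ be the vertices of a regular simplex centred at the origin. Its inradius is $1/m$. For $0<r<1/m$ consider
\[
\ell_i(x,u)=(1-\norm{u}^2)\norm{x-a_i}^2+(1-r^2)\norm{u}^2,\qquad i=1,\ldots,m+1.
\]
With $a_\mu:=\sum_i\mu_ia_i$, every weight is well-posed, $z_\mu=(a_\mu,0)$, and
\[
s_\mu(x,u)=(1-\norm{u}^2)\norm{x-a_\mu}^2+(\norm{a_\mu}^2-r^2)\norm{u}^2.
\]
If $\norm{a_\mu}>r$, then $s_\mu$ is positive on $\Y\setminus\{z_\mu\}$. Since $\Y$ is compact, $\mu\in D$ with $\lambda\equiv0$. This covers all weighted sums of at most $m$ costs.

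If $\norm{a_\mu}\le r$, then $s_\mu\le0$ at both points of the periodic orbit $(a_1/2,-a_1)$, $(-a_1/2,a_1)$. Adding the two strict dissipation inequalities would give a positive lower bound for the sum of these values, so $\mu\notin D$.
\end{example}

\subsection{The smallest test set}

Combining the necessary and the sufficient condition, we arrive at our main result.

\begin{theorem}\label{thm:main}
Let $f$ be of class $C^1$ and assume that all equilibria in $E$ are regular.
\begin{enumerate}[(i)]
\item Suppose that $E$ contains no topological $m$-sphere. Then, for arbitrary costs, $P^{(m)}\subseteq D$ implies $P\subseteq D$. If in addition $E\cap\rint\Y\ne\emptyset$, then $T\subseteq P$ is a test set for $P$ if and only if $P^{(m)}\subseteq T$.
\item Suppose that $E$ contains a topological $m$-sphere. Then, for arbitrary costs, $P^{(m+1)}\subseteq D$ implies $P\subseteq D$. If $\dim P>m$, then $P^{(m)}$ is not a test set for $P$.
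\end{enumerate}
\end{theorem}

\begin{proof}
The set $E$ lies in an $m$-dimensional $C^1$ submanifold. In case (i) it is $m$-thin by Proposition \ref{prop:thin}(c), and the assertions follow from Theorems \ref{thm:face} and \ref{thm:realise}. In case (ii) it is $(m+1)$-thin by Proposition \ref{prop:thin}(b), and the first assertion follows from Theorem \ref{thm:face}.

For the last assertion, let $X\subseteq E$ and let $\eta:X\to S^m$ be a homeomorphism. By Tietze's theorem, followed by projection onto the closed unit ball of $\R^{m+1}$, we extend $\eta$ to a continuous map on $\R^{n+m}$ with $\norm{\eta}\le1$. Since $\dim P\ge m+1$, there is an affine map $A:\Delta\to\R^{m+1}$ such that $A(P)$ has interior points. The set $A(P^{(m)})$ has measure zero, so after a translation we have $0\in A(P)\setminus A(P^{(m)})$. Define
\[
\ell_i(z):=\dist(z,X)-\langle A(e_i),\eta(z)\rangle,\quad\text{so that}\quad
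\ell_\mu(z)=\dist(z,X)-\langle A(\mu),\eta(z)\rangle.
\]
The function $\ell_\mu$ is radially unbounded, its minimum is $-\norm{A(\mu)}$, and all minimisers lie in $X$. The minimiser is unique if and only if $A(\mu)\ne0$. By Proposition \ref{prop:global}, $P^{(m)}\subseteq D$ but $P\not\subseteq D$.
\end{proof}

\begin{remark}
Let $P=\Delta$, $p\ge m+2$ and $E\cap\rint\Y\ne\emptyset$. Under the assumptions of Theorem \ref{thm:main}, the number of costs which must be considered at a time is exactly $m+1$ in case (i) and exactly $m+2$ in case (ii). The exception is specific to spheres. If $m=2$ and $E$ is a torus, for instance, then triples of costs suffice. Moreover, by Theorem \ref{thm:face} and Proposition \ref{prop:thin}(c), a successful test on $P^{(m)}$ can only be misleading if the optimal equilibria of the tested weights cover an entire topological $m$-sphere.
\end{remark}

Our last example shows that the exception occurs for quadratic dynamics and strictly convex quadratic costs.

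\begin{example}\label{ex:sphere}
Let $n=1$, $f(x,u)=x+1-x^2-\norm{u}^2$ and $\Y=\{z\in\R^{m+1}\mid\norm{z}\le2\}$. Then $E=S^m$ and all equilibria are regular. Let $a_1,\ldots,a_{m+2}\in\R^{m+1}$ be affinely independent with $\sum_ia_i=0$, and consider the tracking costs $\ell_i(z)=\norm{z-a_i}^2$. If $a_\mu:=\sum_i\mu_ia_i\ne0$, the choice
\[
z_\mu=\frac{a_\mu}{\norm{a_\mu}},\qquad\lambda_\mu(x)=(\norm{a_\mu}-1)\,x
\]
gives the rotated cost $\tell_\mu(z)=\norm{a_\mu}\,\norm{z-z_\mu}^2$, so $\mu\in D$. If $a_\mu=0$, then all equilibria have the same cost, so $\mu\notin D$. Hence strict dissipativity fails only at the barycentre of $\Delta$, which involves all $m+2$ costs.
\end{example}

\section{Conclusion}\label{sec:con}

We have shown that the topology of the equilibrium set limits how many costs can jointly destroy strict dissipativity, in either of the senses (I) and (II). For $C^1$ systems with $m$ inputs, regular equilibria, an interior equilibrium and no $m$-sphere of equilibria, the faces of dimension at most $m$ form the unique smallest test set. Storage functions found on these faces yield storage functions for all other weights. For such systems with a single input, any criterion for two costs can therefore be applied pairwise to any number of costs. The work on the faces themselves remains, and Theorem \ref{thm:realise} shows that it can only be reduced by restricting the class of costs.

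\end{document}
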